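# Decompounding when only large totals are recorded

Claude

*Autonomous unpublished manuscript*

A compound Poisson variable is recorded only when it exceeds a threshold $d$. Neither the intensity nor the number of discarded values is known. We study a minimum distance estimator for this problem and prove minimax lower bounds. If the jump tails are lighter than Poisson tails, then for every $d$ the discarded fraction and the characteristic function of the untruncated law can be estimated at the rate $n^{-1/2+o(1)}$. If they are heavier, no polynomial rate is possible for the discarded fraction. For bounded jumps, a $\beta$-smooth Lévy density can be estimated at every point $x>0$ at a polynomial rate, whose optimal exponent is asymptotic to $\beta x/(2(\beta+1)d)$ as $d\to\infty$. The minimax $L^2$ rate is $(\log n)^{-\beta}$ for jumps of both signs and, if $d>0$, it is $(\log\log n/\log^3n)^{\beta/2}$ for positive jumps. The proofs rest on quantitative versions, for compound Poisson laws, of Ibragimov's uniqueness theorem.

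*Keywords:* decompounding; entire functions; minimax rate; truncated data; uniqueness on a half-line

## 1. Introduction

Consider the total
$$X=Y_1+\dots+Y_{N(\lambda)},$$
where the count $N(\lambda)$ is Poisson with mean $\lambda$, the jumps $Y_j$ have density $f$, and all these variables are independent. We call $\nu=\lambda f$ the Lévy density. Decompounding is the recovery of $\nu$ from copies of $X$. We ask what can still be recovered if only the large totals are seen. This is the position of a reinsurer who hears of an aggregate loss only when it exceeds the retention, or of an experimenter whose instrument has a detection limit.

Buchmann and Grübel [3] introduced nonparametric decompounding for the jump distribution function. Van Es, Gugushvili and Spreij [18] estimated the density. Their kernel estimator uses only the nonzero totals, but it needs $\lambda$, that is, the probability of the totals it discards. Later work covers unknown intensity and efficiency (Coca [4]), adaptation and varying sampling rates (Coca [5], Duval and Kappus [8]) and other count distributions (Belomestny *et al.* [1]). In all these papers the whole law of $X$ is accessible, and the compounding map is inverted. After truncation the characteristic function of $X$ has no empirical counterpart. Estimation from truncated samples has been studied for Gaussian laws and for densities with a very smooth logarithm (Daskalakis *et al.* [6, 7]), but a compound Poisson law need have no such smoothness.

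A classical result suggests that recovery may nevertheless be possible. Rossberg [16] answered a question of Kolmogorov on the normal law, and Ibragimov [9] extended his theorem as follows. Suppose that two infinitely divisible distribution functions agree on a right half-line, are not identically one there, and one of them has all positive exponential moments. Then they are equal. Ostrovskii and Ulanovskii [13] survey this subject and its links with value distribution theory. These uniqueness theorems give no modulus of continuity, and in our problem the tail is known only up to a factor. We are not aware of earlier rates for the truncated compound Poisson problem.

The observation scheme is the following. Fix a known threshold $d\ge0$. Let $P_\nu$ be the law of $X$, let $p_\nu=P_\nu((d,\infty))$, and let $Q_\nu$ be the law of $X$ given $X>d$. We observe independent variables $Z_1,\dots,Z_n$ with law $Q_\nu$, and nothing else.

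To construct the estimator, write $\bar\sigma(y)=\sigma((y,\infty))$ for a measure $\sigma$, and let $Q_n$ be the empirical law of the sample. Given a class $\mathcal F$ of Lévy densities, fix a sequence in $\mathcal F$ that is dense in the $L^1$ norm. Let $\hat\nu_n$ be its first element satisfying
$$\sup_y|\bar Q_{\hat\nu_n}(y)-\bar Q_n(y)|\le\inf_{\nu'\in\mathcal F}\sup_y|\bar Q_{\nu'}(y)-\bar Q_n(y)|+\frac1n. \tag{1.1}$$
Minimum distance estimators for untruncated Lévy data were used by Neumann and Reiß [12]. Put
$$\Delta(\nu_1,\nu_2)=\sup_y|\bar Q_{\nu_1}(y)-\bar Q_{\nu_2}(y)|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart [11]) gives, for $\nu\in\mathcal F$,
$$\mathrm P\big(\Delta(\hat\nu_n,\nu)>\varepsilon_n\big)\le2n^{-2},\qquad\varepsilon_n=3\sqrt{(\log n)/n}. \tag{1.2}$$
The problem is therefore to find what a small value of $\Delta$ implies. We do this by studying the exponent
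$$\psi_\nu(z)=\int(e^{zy}-1)\nu(y)\,dy,\qquad \mathrm E[e^{zX}]=e^{\psi_\nu(z)},$$
in the complex plane. For bounded jumps $\psi_\nu$ has exponential type, while $e^{\psi_\nu}$ grows far faster. We eliminate the exponential by differentiation, as in Borel's proof of Picard's theorem [2], and keep track of the errors.

Section 2 states the stability estimates and the rates. Section 3 contains examples, and Section 4 the proofs.

## 2. Asymptotic properties of the estimator

Let $a,\lambda_0,\Lambda,B,\beta$ and $M$ be positive numbers. For a finite signed measure $\sigma$, or an integrable function, write $\tilde\sigma(z)=\int e^{zy}\sigma(dy)$.

**Definition 2.1.** *Let $l$ be the largest integer less than $\beta$. The Hölder ball $\mathcal H(\beta,M)$ consists of the functions $\nu$ on $\mathbb R$ whose derivatives of orders $0,\dots,l$ are bounded by $M$ and for which $|\nu^{(l)}(x)-\nu^{(l)}(y)|\le M|x-y|^{\beta-l}$.*

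**Definition 2.2.** *The Sobolev ball $\mathcal S(\beta,M)$ consists of the integrable functions $\nu$ with $\int(1+t^2)^\beta|\tilde\nu(it)|^2dt\le M^2$.*

Some positive jumps are needed if anything is to be observed.

**Condition P.** *We have $\lambda\le\Lambda$ and $\int_a^\infty\nu(y)\,dy\ge\lambda_0$.*

The size of the jumps is restricted in one of the following ways.

**Condition T.** *We have $\int e^{V(|y|)}\nu(y)\,dy\le\Lambda$, where $V:[0,\infty)\to[0,\infty)$ is a given convex, strictly increasing function with $V(0)=0$.*

**Condition B.** *The function $\nu$ vanishes outside $[-B,B]$.*

For the lower bounds we exclude degenerate classes. We assume that the class contains an infinitely differentiable $\nu_0$, with compact support in $(a,\infty)$, that satisfies its conditions with a larger $\lambda_0$ and smaller $\Lambda$ and $M$. Under Condition B the support is to lie in $(a,B)$. This holds if $a<B$ and $\Lambda,M$ are large enough.

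We start with two deterministic results. In both, $\nu_1$ and $\nu_2$ satisfy Conditions P and B, and
$$\Delta(\nu_1,\nu_2)\le e^{-L},\qquad k=\psi_{\nu_1}'-\psi_{\nu_2}',\qquad\tau=d+3B. \tag{2.1}$$

**Proposition 2.1.** *There is a constant $C$, depending only on $d,a,\lambda_0$ and $\Lambda$, such that if $L\ge C$ and $C\log L\le R\le L/(C\tau)$, then*
$$\max_{|z|\le R}|k(z)|\le\exp\Big(-L+\frac{CL}{\log(L/(\tau R))}\Big).$$

Thus, at low frequencies, continuation from the half-line is almost Lipschitz. The constant does not depend on $B$, which will allow unbounded jumps. The second result covers all frequencies.

**Proposition 2.2.** *Fix $B$ and $\delta\in(0,1)$. For all sufficiently large $L$, uniformly in $\nu_1$ and $\nu_2$,*
$$|k(z)|\le L+\big((1+|z|)\,e^{\tau\operatorname{Re}z-(1-\delta)L}\big)^{1/2},\qquad0\le\operatorname{Re}z\le L/\tau.$$

The trivial bound, of order $e^{B\operatorname{Re}z}$, is exponentially large in $L$ across most of this strip.

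We turn to the statistical consequences. Infima are taken over all estimators based on $Z_1,\dots,Z_n$. Every upper bound is attained by plugging in the estimator (1.1) for the class concerned.

**Theorem 2.1.** *Let $d\ge0$, let $\mathcal F$ be defined by Conditions P and T, and put*
$$r_n=\inf_{\hat p}\sup_{\nu\in\mathcal F}\mathrm E|\hat p-p_\nu|.$$

(i) *If $V(y)/(y\log y)\to\infty$ as $y\to\infty$, then $r_n=n^{-1/2+o(1)}$. Moreover,*
$$\sup_{\nu\in\mathcal F}\mathrm E\Big[\sup_{|t|\le\log\log n}|\psi_{\hat\nu_n}(it)-\psi_\nu(it)|\Big]\le n^{-1/2+o(1)}.$$

(ii) *If $V(y)/(y\log y)\to0$, then $r_n\ge\exp(-(\log n)^\gamma)$ for every $\gamma>0$ and all large $n$.*

No smoothness is assumed, and the exponent $1/2$ does not depend on how much of the law is hidden. A special case removes the known intensity from [18].

**Corollary 2.1.** *Assume the conditions of Theorem 2.1(i), and suppose that $n$ nonzero totals are observed while the number of zeros is unknown. There is an estimator with $\hat\lambda-\lambda=O_P(n^{-1/2+\eta})$ for every $\eta>0$. If the assumptions of Theorem 2.1 or Theorem 2.2 of [18] also hold, with bandwidth $h$, then substituting $\hat\lambda$ for $\lambda$ changes the kernel estimator of [18] at $x$ by $o_P((nh)^{-1/2})$. Its limit law is therefore unchanged.*

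Next we consider the Lévy density at a point below the threshold, where a single jump is never recorded.

**Theorem 2.2.** *Let $\mathcal F$ consist of the Lévy densities in $\mathcal H(\beta,M)$ that satisfy Conditions P and B. Let $0<x<\min(d,B)$, and put*
$$I=\Big\lceil\frac{\max(d,B)}x\Big\rceil,\qquad\theta_1=\frac{\beta x}{2(\beta+1)(d+3B)+2x},\qquad\theta_2=\frac\beta{2(\beta+1)I-1}.$$
*Then, for some $c>0$ and all large $n$,*
$$c\,n^{-\theta_2}\le\inf_{\hat\nu}\sup_{\nu\in\mathcal F}\mathrm E|\hat\nu(x)-\nu(x)|\le n^{-\theta_1+o(1)}.$$
*The upper bound holds for all $x>0$ and $d\ge0$.*

**Remark 2.1.** We have
$$\frac{\theta_2}{\theta_1}\le\frac{d+4B}{\max(d,B)-B/2}\le10.$$
Both exponents are asymptotic to $\beta x/(2(\beta+1)d)$ as $d/B\to\infty$. The two hypotheses in the lower bound have the same intensity, so the loss is not caused by ignorance of $\lambda$. When $\lambda$ is known, $\hat\nu_n(x)/\lambda$ estimates $f(x)$ at the same rate.

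For the global loss we find the exact order.

**Theorem 2.3.** *Let $\mathcal F$ consist of the Lévy densities in $\mathcal S(\beta,M)$ that satisfy Conditions P and B, and let $\mathcal F_+$ consist of those members of $\mathcal F$ that vanish on $(-\infty,0)$. For $d\ge0$,*
$$\inf_{\hat\nu}\sup_{\nu\in\mathcal F}\mathrm E\|\hat\nu-\nu\|_2\asymp(\log n)^{-\beta}.$$
*For $d>0$,*
$$\inf_{\hat\nu}\sup_{\nu\in\mathcal F_+}\mathrm E\|\hat\nu-\nu\|_2\asymp\Big(\frac{\log\log n}{\log^3n}\Big)^{\beta/2}.$$
*The same rates hold for estimating $f$.*

**Remark 2.2.** The proof locates the obstruction in $\mathcal F_+$ at jumps of size about $\log\log n/\log n$. This explains how a logarithmic global rate can coexist with polynomial rates at fixed points.

We do not determine the exact pointwise exponent for fixed $d$, the optimal $n^{o(1)}$ factor in Theorem 2.1(i), or the rate when $V(y)$ is exactly of order $y\log y$.

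## 3. Examples and numerical aspects

The first example shows that with exponential tails even identifiability fails. For $\lambda>0$, let
$$\nu(y)=\frac{e^{-y}-\exp(-e^\lambda y)}y,\qquad y>0.$$
By Frullani's integral, $\nu$ has mass $\lambda$ and $e^{\psi_\nu(z)}=e^{-\lambda}+(1-e^{-\lambda})/(1-z)$ for $\operatorname{Re}z<1$. So $Q_\nu$ is the standard exponential law shifted by $d$, for every $\lambda$, whereas $p_\nu=(1-e^{-\lambda})e^{-d}$.

The normal density and the normal mixture used for the simulations in [18] satisfy Condition T with $V(y)=y^2/4$ and a suitable $\Lambda$. Theorem 2.1(i) applies to them. Its proof gives the rate $n^{-1/2+O(1/\log\log n)}$ for this $V$.

To illustrate Theorem 2.2, take $\beta=2$, $B=1$, $x=1/2$ and $d=20$. Then $\theta_1=1/139$ and $\theta_2=1/119.5$, against $2/5$ without truncation. A high threshold thus makes the local shape of $f$ very hard to learn by any method, although it leaves the exponent for the discarded fraction at $1/2$.

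These statements are asymptotic and the constants may be large. We do not claim that (1.1) can be computed efficiently, and we report no simulations.

## 4. Proofs

We identify an integrable function with the measure that has it as density. Write $\|\sigma\|$ for the total variation norm and $\operatorname{Exp}\sigma=\sum_{j\ge0}\sigma^{*j}/j!$, so that $P_\nu=e^{-\lambda}\operatorname{Exp}\nu$. The closed disc with centre $z$ and radius $r$ is $D(z,r)$. A subscript $i$ refers to $\nu_i$. The constants $c,C$ depend only on fixed parameters, and $L$ and $n$ are always sufficiently large. Until the end of the proof of Proposition 2.1, constants do not depend on $B$. The classical facts on analytic functions that we use are in Levin [10] and Ransford [15].

Under Condition P, the event that there are exactly $j=\lfloor y/a\rfloor+1$ jumps, all at least $a$, gives
$$\bar P_\nu(y)\ge e^{-\Lambda}\lambda_0^j/j!,\qquad y\ge0. \tag{4.1}$$
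In particular $p_\nu\ge c$. Since $\operatorname{Exp}$ is Lipschitz on bounded sets, $P_\nu$, $p_\nu$ and $Q_\nu$ are Lipschitz functions of $\nu$ in total variation.

In the two lemmas we assume (2.1) and $\tau\le L$. Put
$$\varepsilon=e^{-L},\qquad S(z)=\varepsilon(1+|z|)e^{\tau|\operatorname{Re}z|},\qquad\chi(z)=\int_0^B(e^{zy}-1)\nu_1(y)\,dy.$$
For $\operatorname{Re}z\le0$ we have $|\chi(z)|\le2\Lambda$ and $|\chi'(z)|\le\Lambda B$.

**Lemma 4.1.** *There are entire functions $u,v$ with $ke^\chi=u+v$ and*
$$|v(it)|+|v'(it)|\le L^CS(it),\qquad t\in\mathbb R. \tag{4.2}$$
*The function*
$$W=ku'-k'u-\chi'ku=-(kv'-k'v-\chi'kv) \tag{4.3}$$
*satisfies $|W|\le L^CS$ on $\mathbb C$. Each of $k,u,W$ is the transform of a measure on $[-\tau,\tau]$ with total variation at most $L^C$.*

**Proof.** Let $\mu_i(dy)=y\nu_i(y)\,dy$ and $\kappa=\mu_1-\mu_2$, so that $k=\tilde\kappa$. Differentiating $\tilde P_i=e^{\psi_i}$ gives $yP_i(dy)=(\mu_i*P_i)(dy)$, the identity behind Panjer's recursion [14]. For $H=P_1/p_1-P_2/p_2$ it follows that
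$$\kappa*P_1=p_1(yH-\mu_2*H). \tag{4.4}$$
A total is at most $B$ times the number of jumps, so $\bar P_i(y)\le e^{2\Lambda-y/B}$. For $y\ge d$ we therefore have
$$|\bar H(y)|\le\min(\varepsilon,Ce^{-y/B})\le C\varepsilon^{1-1/L}e^{-y/(BL)}\le C\varepsilon e^{-y/L^2}.$$
The tail of $yH$ at $y$ is $y\bar H(y)+\int_y^\infty\bar H$, and that of $\mu_2*H$ is $\int\bar H(y-s)\mu_2(ds)$. By (4.4), the measure $\sigma=\kappa*P_1$ satisfies
$$|\bar\sigma(y)|\le CL^2\varepsilon e^{-y/(2L^2)},\qquad y\ge d+B. \tag{4.5}$$

Write $P_1=P^+*P^-$, where the factors are the laws of the sums of the positive and of the negative jumps. If $\nu^-$ is the restriction of $\nu_1$ to $(-\infty,0)$, then $P^-$ has the convolution inverse $e^{\|\nu^-\|}\operatorname{Exp}(-\nu^-)$. This inverse is supported on $(-\infty,0]$ and has norm at most $e^{2\Lambda}$. Convolution with it preserves (4.5), up to the constant. Hence (4.5) holds for $\sigma=\kappa*P^+$ as well.

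This last measure is supported on $[-B,\infty)$, has norm at most $2\Lambda B$, and has transform $ke^\chi$. Let $u$ and $v$ be the transforms of its restrictions to $[-B,d+B]$ and $(d+B,\infty)$. Integration by parts and (4.5) give (4.2).

The operator $g\mapsto kg'-k'g-\chi'kg$ annihilates $ke^\chi$, which proves the equality in (4.3). The first expression there shows that $W$ is the transform of a measure on $[-2B,d+3B]$ with norm at most $L^C$. The second gives $|W(it)|\le L^CS(it)$. The function $W(z)e^{-\tau z}/(1+z)$ is bounded in the right half-plane, and $W(z)e^{\tau z}/(1-z)$ is bounded in the left one. The Phragmén–Lindelöf principle now gives $|W|\le L^CS$ everywhere. □

The next lemma is a form of Cartan's minimum modulus estimate. For $1\le R\le L/(10\tau)$, put
$$N=\frac{25L}{\log(L/(\tau R))},\qquad\mathcal M(g,z_0)=\max_{D(z_0,R)}|g|.$$
Since $\tau\ge3a$, we have $cL/\log L\le N\le11L$. In particular $e^N$ exceeds every fixed power of $L$.

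**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. Let $|\operatorname{Re}z_0|\le4L/\tau$, and let $g_1,g_2\in\{k,u,W\}$, not necessarily distinct, satisfy $\mathcal M(g_i,z_0)\ge e^{-4L}$. Then $|g_i|\le e^N\mathcal M(g_i,z_0)$ on $D(z_0,10R)$. Moreover, every subinterval of $[0,R]$ of length $R/5$ contains an $r$ such that, on $|z-z_0|=r$,*
$$|g_i|\ge e^{-C_0N}\mathcal M(g_i,z_0),\qquad|g_i'/g_i|\le C_0N(\log N)/R,\qquad i=1,2.$$

We call such a circle *good* for $g_1$ and $g_2$.

**Proof.** Let $g$ be either function. On $D(z_0,L/\tau)$ we have $|g|\le e^{6L}\le e^{10L}\mathcal M(g,z_0)$. The first assertion follows from Hadamard's three circles theorem, because $10\log10<25$.

Normalize so that $z_0=0$, $R=1$ and $\mathcal M(g,0)=|g(w)|=1$, where $|w|\le1$. Let $\zeta_1,\dots,\zeta_m$ be the zeros of $g$ in $D(0,2)$, with multiplicity. Jensen's formula on $D(w,9)$ gives $m\log3\le N$.

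Write $g(z)=g_0(z)\prod_j(z-\zeta_j)$. By the maximum principle $|g_0|\le e^N$ on $D(0,10)$, and $|g_0(w)|\ge3^{-N}$. The function $N-\log|g_0|$ is thus nonnegative and harmonic in $|z|<2$, and is at most $3N$ at $w$. By Harnack's inequality, it and its gradient are $O(N)$ on $D(0,1)$.

The two functions have together at most $2N$ such zeros. Remove from the given interval all $r$ within $1/(40N)$ of some $|\zeta_j|$. The remaining set has measure at least $1/10$. Over this set the integrals of
$$\sum_j\log^+\frac1{|r-|\zeta_j||}\qquad\text{and}\qquad\sum_j\frac1{|r-|\zeta_j||}$$
are $O(N)$ and $O(N\log N)$, respectively. By Markov's inequality there is an $r$ at which both sums have these orders. Since $|z-\zeta_j|\ge|r-|\zeta_j||$ on $|z|=r$, the lemma follows. □

**Proof of Proposition 2.1.** Write $\mathcal M(g)=\mathcal M(g,0)$. It suffices to derive a contradiction from
$$\mathcal M(k)\ge\varepsilon e^{(4C_0+3)N}. \tag{4.6}$$
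A good circle for $k$ meets the segment $[-iR,iR]$. At the point of intersection, (4.2) gives $|u|\ge e^{-2\Lambda}|k|-L^C\varepsilon$. Hence
$$\mathcal M(u)\ge e^{-(C_0+1)N}\mathcal M(k)\ge\varepsilon.$$

On the segment, Cauchy's estimate gives $|k'|\le e^N\mathcal M(k)$. The second expression in (4.3) then shows that $|W|\le\varepsilon e^{2N}\mathcal M(k)$ there. If $\mathcal M(W)\ge e^{-4L}$, a good circle for $W$ yields
$$\mathcal M(W)\le\varepsilon e^{(C_0+2)N}\mathcal M(k).$$
If $\mathcal M(W)<e^{-4L}$, this inequality holds trivially.

Now take a circle with radius in $[4R/5,R]$ that is good for $k$ and $u$. On it,
$$\chi'=\frac{u'}u-\frac{k'}k-\frac W{ku}, \tag{4.7}$$
and so
$$|\chi'|\le\frac{2C_0N\log N}R+\frac{\varepsilon e^{(4C_0+3)N}}{\mathcal M(k)}\le L^2.$$
By the maximum principle $\chi'(R/2)\le L^2$. But Condition P gives $\chi'(R/2)\ge a\lambda_0e^{aR/2}$. This is a contradiction if $R\ge C\log L$ with $C$ large. □

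**Proof of Proposition 2.2.** Let $z_*$ satisfy $0\le\operatorname{Re}z_*\le L/\tau$ and
$$|k(z_*)|^2>e^{\delta L}S(z_*).$$
We shall show that $|\chi'(z_*)|\le C\log L$. The same bound then holds with $\nu_1$ and $\nu_2$ interchanged. The negative jumps contribute at most $2\Lambda B$ to $|k(z_*)|$. So $|k(z_*)|\le L$, which proves the proposition.

Take $R=\eta L/\tau$ and $\rho=R/5$, where $\eta=\eta(\delta)\le1/10$ is so small that
$$(3C_0+3)N\le\delta L/4. \tag{4.8}$$
Note that $\tau R\le N$ and that $N$ is a constant multiple of $L$.

*Step 1: a chain of discs.* Let $t_*=\operatorname{Im}z_*$. On $\operatorname{Re}z\ge0$, consider
$$\Phi(z)=\frac{k(z)^2e^{-\tau z}}{1+z}\Big(1+\frac{\tau(z-it_*)}L\Big)^{-\delta L/4}.$$
The last factor has modulus at most $1$, and at $z_*$ it is at least $2^{-\delta L/4}$. Thus $|\Phi(z_*)|>\varepsilon e^{3\delta L/4}$. Let $U$ be the component containing $z_*$ of the set $\{\operatorname{Re}z\ge0,\ |\Phi(z)|>\varepsilon e^{2\delta L/3}\}$. Then
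$$|k|^2\ge e^{\delta L/2}S\quad\text{on }U. \tag{4.9}$$
Since $|k(z)^2e^{-\tau z}|\le Ce^{-(d+B)\operatorname{Re}z}$, every $z\in U$ satisfies
$$\operatorname{Re}z\le3L/\tau,\qquad|z-it_*|\le e^{4/\delta}L/\tau.$$
By the maximum principle, the bounded set $U$ meets the imaginary axis. Choose a curve in $U$ from $z_*$ to that axis.

Start at $z_*$. As long as the end of the curve is more than $\rho$ away from the current point, move to the last point of the curve at distance $\rho$ from it. The points obtained are $\rho$-separated, so their number is bounded in terms of $\delta$. Listing them in reverse order, we get $z_0,\dots,z_J\in U$ with
$$\operatorname{Re}z_0\le\rho,\qquad|z_j-z_{j-1}|=\rho,\qquad z_J=z_*.$$

On $D(z_j,R)$ we have $S\le(1+R)e^{\tau R}S(z_j)$. By (4.9), for every fixed $C$,
$$L^CS\le e^{2N-\delta L/2}\mathcal M(k,z_j)^2\quad\text{on }D(z_j,R). \tag{4.10}$$
Also $\mathcal M(k,z_j)\ge e^{-L/2}$. Let $\Gamma_j$ be a circle about $z_j$, with radius in $[2\rho,3\rho]$, that is good for $k$. Consecutive circles intersect, and $\Gamma_0$ meets the imaginary axis. By (4.8) and (4.10),
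$$L^CS/|k|^2\le e^{-\delta L/4}\quad\text{on }\Gamma_j. \tag{4.11}$$

*Step 2: induction along the chain.* Put $F=v/(ke^\chi)$. By Lemma 4.1,
$$u=ke^\chi(1-F),\qquad F'=-We^{-\chi}/k^2. \tag{4.12}$$
We claim that there are constants $\omega_j>0$ such that

(a) $|\chi'|\le C\log L$ on $D(z_j,4\rho)$;

(b) $|\chi|\le L^{1-\omega_j}$ on $D(z_j,3\rho)$;

(c) $|F|\le(j+2)e^{-\delta L/8}$ on $\Gamma_j$.

Set $\omega_{-1}=1/2$. At stage $j$ we need a disc $D'\subset D(z_j,2\rho)$ of radius $\rho/2$ and a point $\zeta\in\Gamma_j$ such that
$$|\chi|\le L^{1-\omega_{j-1}}\ \text{ on }D'\cup\{\zeta\},\qquad|F(\zeta)|\le(j+1)e^{-\delta L/8}. \tag{4.13}$$
For $j\ge1$, take $D'=D(z_j,\rho/2)$ and $\zeta\in\Gamma_j\cap\Gamma_{j-1}$, and use (b) and (c) for $j-1$. For $j=0$, take $D'=D(z_0-3\rho/2,\rho/2)$ and $\zeta\in\Gamma_0\cap i\mathbb R$. Both lie in the closed left half-plane, where $|\chi|\le2\Lambda$. Moreover $|k(\zeta)|\le2\Lambda B$, so (4.2) and (4.11) give
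$$|F(\zeta)|\le C|v(\zeta)|/|k(\zeta)|^2\le e^{-\delta L/4}.$$

Assume now (4.13). Evaluating the first identity in (4.12) at $\zeta$ gives
$$\mathcal M(u,z_j)\ge e^{-(C_0+1)N}\mathcal M(k,z_j)\ge e^{-4L}.$$
There is therefore a circle about $z_j$, with radius in $[4\rho,5\rho]$, that is good for $k$ and $u$. On it, by (4.10),
$$|W/(ku)|\le e^{(3C_0+3)N-\delta L/2}\le1.$$
Formula (4.7) and the maximum principle give (a).

By (a) and (4.13), $|\chi|\le CL\log L$ on $D(z_j,4\rho)$. The harmonic measure of $D'$ relative to this disc is bounded below on $D(z_j,3\rho)$ by an absolute constant $\omega>0$. The two constants theorem gives
$$|\chi|\le(L^{1-\omega_{j-1}})^\omega(CL\log L)^{1-\omega}\quad\text{on }D(z_j,3\rho).$$
This proves (b) with $\omega_j=\omega\omega_{j-1}/2$.

Finally, (b), (4.11) and (4.12) show that $|F'|\le\exp(-\delta L/4+L^{1-\omega_j})$ on $\Gamma_j$. Integration along $\Gamma_j$ from $\zeta$ proves (c).

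Since $J$ is bounded, one lower bound on $L$ serves for all stages. Statement (a) for $j=J$ completes the proof. □

We make two general observations before proving the theorems. All losses are bounded on the classes considered. By (1.2), an upper bound therefore follows from a bound on the loss between any two members of the class with $\Delta\le\varepsilon_n$. Here $\log(1/\varepsilon_n)\sim\frac12\log n$.

For lower bounds we use Le Cam's two-point method (Tsybakov [17], Section 2.4). If the squared Hellinger distance between $Q_1$ and $Q_2$ is $O(1/n)$, then the minimax risk is at least a constant times the loss between the two parameters. The law $Q_\nu$ is the normalized restriction of $\operatorname{Exp}\nu$ to $(d,\infty)$, and the normalizing mass is bounded below. It thus suffices to bound the squared Hellinger distance, or the total variation distance, between these restrictions. We write $\ell=\log n$ and, for measures on $[0,\infty)$,
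$$\|\sigma\|_\theta=\int e^{\theta y}|\sigma|(dy).$$
This norm is submultiplicative under convolution.

**Proof of Theorem 2.1.** (i) Let $\nu_1,\nu_2\in\mathcal F$ with $\Delta\le\varepsilon_n$. Restrict both to $[-B,B]$, where $V(B)=\log(1/\varepsilon_n)$. This removes mass at most $\Lambda\varepsilon_n$, and changes $p_i$, $Q_i$ and $\psi_i(it)$ by $O(\varepsilon_n)$. We may thus assume (2.1) with $L=\log(1/\varepsilon_n)-O(1)$, and Condition P with $\lambda_0/2$.

The assumption on $V$ gives $B=o(L/\log L)$, so $q=L/(\tau\log L)\to\infty$. Proposition 2.1 with $R=\sqrt q\log L$ yields
$$|\psi_1(it)-\psi_2(it)|\le|t|\,e^{-L+o(L)},\qquad|t|\le R. \tag{4.14}$$
This proves the assertion on $\psi$.

Let $X_i$ have law $P_i$. Let $T$ be independent of $X_i$ and equal to a sum of $m=\lceil L\rceil$ independent uniform variables on $[0,2e/R]$. Its characteristic function satisfies $|\phi_T(t)|\le(R/(e|t|))^m$. Put $\pi_i=\mathrm E[\bar Q_i(d+T)]$, so that $\mathrm P(X_i-T>d)=p_i\pi_i$. Fourier inversion and (4.14) give
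$$|p_1\pi_1-p_2\pi_2|\le\frac1{2\pi}\int\frac{|e^{\psi_1(it)}-e^{\psi_2(it)}|}{|t|}|\phi_T(t)|\,dt\le e^{-L+o(L)}.$$
Also $|\pi_1-\pi_2|\le e^{-L}$. Since $T\le2em/R=o(L/\log L)$, inequality (4.1) gives $\pi_1\ge e^{-o(L)}$. Hence $|p_1-p_2|\le e^{-L+o(L)}$.

For the lower bound, compare $\nu_0$ with $(1+n^{-1/2})\nu_0$. The squared Hellinger distance between the two Poisson counts is $O(1/n)$, and so is that between the laws $Q_i$. The probability that $j$ jumps add up to more than $d$ is nondecreasing and nonconstant in $j$. So $p_\nu$ has a positive derivative with respect to the intensity, and $r_n\ge cn^{-1/2}$.

(ii) Fix $\gamma\in(0,1)$ and put $\theta=V(\ell^2)/\ell^2$. Then $V(1)\le\theta=o(\log\ell)$, and $V(y)\le\theta y$ on $[0,\ell^2]$. Let
$$\nu_1(y)=\nu_0(y)+\ell^{-3}e^{-\theta y}1_{(0,\ell^2]}(y).$$
Both $\|\nu_1\|_\theta$ and $\sup_ye^{\theta y}\nu_1(y)$ are at most $\ell^\gamma$ for large $n$. With $s=\exp(-3\ell^\gamma)$, define
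$$\xi=\sum_{j\ge1}\frac{(-1)^{j-1}}js^j\big(\operatorname{Exp}(-\nu_1)-\delta_0\big)^{*j}.$$
The series converges in $\|\cdot\|_\theta$, and $\xi=\nu_1*\sigma$ with $\|\sigma\|_\theta\le2s\exp(\ell^\gamma)$. Hence $|\xi(y)|\le\ell^{-3}e^{-\theta y}$. Being a logarithmic series, $\xi$ satisfies
$$\operatorname{Exp}(\nu_1+\xi)=(1-s)\operatorname{Exp}\nu_1+s\delta_0. \tag{4.15}$$

Put $\nu_2=\nu_1+\xi1_{(0,\ell^2]}$. Then $\nu_i\ge\nu_0$ and $\int e^V(\nu_i-\nu_0)\le2/\ell$, so both densities belong to $\mathcal F$. The discarded part of $\xi$ has norm $O(n^{-2})$. By (4.15), $\|Q_1-Q_2\|=O(n^{-2})$ and
$$p_2=\frac{p_1}{1+se^{-\lambda_1}/(1-s)}+O(n^{-2}).$$
Therefore $r_n\ge c\exp(-3\ell^\gamma)$. As $\gamma$ is arbitrary, (ii) follows. □

**Proof of Corollary 2.1.** Given their number, the positive observations are a sample from $Q_\nu$ with $d=0$. Theorem 2.1 provides an estimator of $p_\nu$ from them. Their proportion estimates $p_\nu/(1-e^{-\lambda})$ at the rate $n^{-1/2}$. Solving for $\lambda$, and keeping the solution in $[\lambda_0,\Lambda]$, gives $\hat\lambda$.

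Before its final truncation, which is a Lipschitz operation, the estimator of [18] is $G(\lambda)/\lambda$, where
$$G(s)=\frac1{2\pi}\int_{-1/h}^{1/h}e^{-itx}\operatorname{Log}\big(1+(e^s-1)\phi_n(t)\big)\,dt.$$
Here $\operatorname{Log}$ is the distinguished logarithm, and $\phi_n$ is the Fourier transform of a kernel estimator of the density $g$ of the nonzero totals. Under the assumptions of [18], $h\asymp n^{-\gamma}$ with $0<\gamma<1$, the function $\phi_g$ is integrable, and $G(\lambda)=O_P(1)$ by their Corollary 2.1.

The $L^1$ consistency of kernel estimators gives $\sup_t|\phi_n-\phi_g|\to0$ in probability. Also $|1+(e^\lambda-1)\phi_g|\ge e^{-\lambda}$. So, with probability tending to one, for all $s$ in a fixed neighbourhood of $\lambda$,
$$|G'(s)|\le C\int_{-1/h}^{1/h}|\phi_n(t)|\,dt=O_P\big(1+h^{-1}n^{-1/2}\big).$$
The effect of the substitution, multiplied by $\sqrt{nh}$, is thus $O_P(n^\eta(\sqrt h+(nh)^{-1/2}))$. This tends to zero for small $\eta$. □

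The remaining lower bounds use the identity
$$\operatorname{Exp}(\nu^\circ+g+\xi)-\operatorname{Exp}(\nu^\circ+g)=\operatorname{Exp}g*(\operatorname{Exp}\xi-\delta_0)+\sigma,\qquad\|\sigma\|\le C\|\nu^\circ*\xi\|, \tag{4.16}$$
valid when $\nu^\circ,g,\xi$ have bounded norms. Indeed, $\sigma=(\operatorname{Exp}\nu^\circ-\delta_0)*\operatorname{Exp}g*(\operatorname{Exp}\xi-\delta_0)$ contains $\nu^\circ*\xi$ as a convolution factor.

**Proof of Theorem 2.2.** *Upper bound.* Assume (2.1) with $e^{-L}=\varepsilon_n$, and let $\kappa(y)=y(\nu_1(y)-\nu_2(y))$. Take a smooth kernel $w$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,l$. Put $w_T(y)=Tw(Ty)$, and choose
$$s=\frac{(\beta+1)L}{(\beta+1)\tau+x},\qquad T=\exp\Big(\frac{sx}{\beta+1}\Big).$$
Then $\tau s=L-\log T$ and $Te^{-sx}=T^{-\beta}$. The Hölder condition gives $|\kappa(x)-\kappa*w_T(x)|\le CT^{-\beta}$. By Fourier inversion,
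$$\kappa*w_T(x)=\frac1{2\pi}\int e^{-(s+it)x}k(s+it)\,\tilde w\Big(\frac{s+it}T\Big)\,dt.$$
Since $s\le T$, the last factor is $O((1+|t|/T)^{-2})$. Proposition 2.2 gives
$$|k(s+it)|\le L+e^{\delta L/2}(2+|t|/T)^{1/2}.$$
Hence $|\kappa(x)|\le Ce^{\delta L/2}T^{-\beta}$. As $\delta$ is arbitrary and $L\sim\ell/2$, this is the required bound.

*Lower bound.* Let $J=\lceil B/x\rceil-1$, so that $x\le Jx<B$. Fix $0<r<\min(x,B-Jx,B/4)$. By adding a small bump to $\nu_0$, we obtain a smooth $\nu_1$, compactly supported in $(0,B)$ and positive on $[r,B-r]$, that still satisfies the conditions with room to spare. The density of $\operatorname{Exp}\nu_1-\delta_0$ is then continuous and positive on $(r,\infty)$, which contains $[d,\infty)$.

Take a smooth $w$ supported on $[-1,1]$, with $w(0)\ne0$, whose moments of orders $0,\dots,q$ vanish, where $q\ge2I(\beta+1)$. Define $T$ by $T^{2I(\beta+1)-1}=n$, and put
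$$m(y)=\alpha T^{-\beta}w(T(y-x)),\qquad\xi=\sum_{j=1}^J\frac{(-1)^{j-1}}jm^{*j},\qquad\nu_2=\nu_1+\xi.$$
For a small fixed $\alpha>0$ and large $n$, we have $\nu_2\in\mathcal F$, $\int\xi=0$ and $\xi(x)=\alpha T^{-\beta}w(0)$. With $A=T^{-\beta-1}$, we also have $\|m^{*j}\|\le A^j$ and $\|m^{*j}\|_2\le\sqrt T A^j$.

The power series $\exp(\sum_{j\le J}(-1)^{j-1}z^j/j)$ equals $1+z+O(z^{J+1})$ and is majorized coefficientwise by $1/(1-z)$. Hence
$$\operatorname{Exp}\xi=\delta_0+m+\sum_{j>J}c_jm^{*j},\qquad|c_j|\le1.$$
The function $m^{*j}$ is supported within $j/T$ of $jx$. For large $T$, only terms with $j\ge I$ meet $(d,\infty)$. Their sum $g_1$ satisfies $\|g_1\|_2^2\le4TA^{2I}=4/n$. Only terms with $j\ge2I$ meet $(4Ix,\infty)$, so the integral of $|g_1|$ over that half-line is $O(1/n)$.

Apply (4.16) with $\nu^\circ=\nu_1$ and $g=0$. The densities $q_i$ of $\operatorname{Exp}\nu_i$ on $(d,\infty)$ satisfy $q_2-q_1=g_1+g_2$, where, by Taylor's formula,
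$$\|g_2\|\le C\|\nu_1*m\|\le CT^{-q}\le C/n.$$
On $[d,4Ix]$, where $q_1\ge c$, we use
$$(\sqrt{q_2}-\sqrt{q_1})^2\le4g_1^2/q_1+2|g_2|.$$
Beyond $4Ix$ we use the bound $|g_1|+|g_2|$. The squared Hellinger distance is thus $O(1/n)$, and the minimax risk is at least $cT^{-\beta}=cn^{-\theta_2}$. □

**Proof of Theorem 2.3.** *Upper bounds.* Assume (2.1) with $e^{-L}=\varepsilon_n$. Suppose that, for some $K\ge1$,
$$|\psi_1(it)-\psi_2(it)|\le K^{-\beta-1/2},\qquad|t|\le K. \tag{4.17}$$
By the Sobolev condition there is a $t\in[K/2,K]$ at which $|\tilde\nu_1(it)-\tilde\nu_2(it)|\le CK^{-\beta-1/2}$. Since $\tilde\nu_i=\psi_i+\lambda_i$, this gives $|\lambda_1-\lambda_2|\le CK^{-\beta-1/2}$. The same bound follows for $|\tilde\nu_1(it)-\tilde\nu_2(it)|$ on all of $[-K,K]$. Parseval's identity then gives $\|\nu_1-\nu_2\|_2\le CK^{-\beta}$, and likewise for $f_1-f_2$.

By Proposition 2.1 there is a $c_1>0$ such that $|k|\le e^{-L/2}$ on $D(0,c_1L)$. So (4.17) holds with $K=c_1L$, which settles the case of $\mathcal F$.

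For $\mathcal F_+$, put $s=L/(2\tau)$. Now $k$ is bounded in the left half-plane. Together with Proposition 2.2 for $\delta=1/2$, this shows that $k(z)/(2s-z)$ is bounded by a constant on $\operatorname{Re}z\le s$. The map $w=z/(2s-z)$ takes this half-plane to the unit disc. A disc $|w|\le q$, with a fixed $q\in(0,1)$, corresponds to a subset of $D(0,c_1L)$.

Take $K=c_2L^{3/2}/\sqrt{\log L}$. For $z=it$ with $|t|\le K$,
$$|w|\le(1+4s^2/K^2)^{-1/2}\le\exp(-cL^2/K^2).$$
The three circles theorem in the variable $w$ yields
$$|k(it)|\le CK\exp(-cL^3/K^2)=CKL^{-c/c_2^2},\qquad|t|\le K.$$
For small $c_2$ this implies (4.17).

*Lower bounds.* Fix a small $r>0$ and let $j_0=\lceil3\ell\rceil$. Let $b_n$ be the density of a sum of $j_0$ independent uniform variables on $[-r/j_0,r/j_0]$. With $T_0=ej_0/r$, we have $|\tilde b_n(it)|\le(T_0/(e|t|))^{j_0}$. Both the supremum and the integral of $|\tilde b_n(it)|$ over $|t|\ge T_0$ are therefore $O(n^{-3})$.

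We compare
$$\nu_1=\nu^\circ+g,\qquad\nu_2=\nu^\circ+g+\xi,\qquad\text{where }\nu^\circ=\nu_0*b_n.$$
We shall construct $g$ and $\xi$, with the support required by the class, such that

1. $|\xi|\le g$, and the masses and Sobolev norms of $g$ and $\xi$ are smaller than a prescribed constant;
2. $\tilde\xi(it)=O(n^{-3})$ uniformly for $|t|\le T_0$;
3. $\operatorname{Exp}g*(\operatorname{Exp}\xi-\delta_0)$ has total variation $O(n^{-3})$ on $(d,\infty)$;
4. $\|\xi\|_2\ge cK^{-\beta}$, with $K\asymp\ell$ for $\mathcal F$ and $K\asymp\ell^{3/2}/\sqrt{\log\ell}$ for $\mathcal F_+$.

These properties suffice. By property 1, both densities belong to the class. By property 2 and Fourier inversion, $\sup|\nu^\circ*\xi|=O(\ell n^{-3})$, so $\|\nu^\circ*\xi\|=O(n^{-2})$. Then (4.16) and property 3 give $\|Q_1-Q_2\|=O(n^{-2})$, and property 4 gives the lower bound. It also holds for $f$, because $\lambda_2-\lambda_1=\tilde\xi(0)=O(n^{-3})$.

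For $\mathcal F$, take a smooth nonzero $w\ge0$ supported in $(-B+r,-r)$ and a small $\alpha>0$. Put
$$K=2T_0,\qquad g=\alpha\,w*b_n,\qquad\xi(y)=K^{-\beta}g(y)\sin(Ky).$$
The transform $\tilde\xi(it)$ is $K^{-\beta}$ times a combination of the two shifts $\tilde g(i(t\pm K))$. This gives properties 1 and 2. The measure in property 3 is supported on $(-\infty,0]$. Property 4 holds because $g\to\alpha w$ in $L^2$ and $K\to\infty$.

For $\mathcal F_+$, put $\theta=3\ell/d$. By Taylor's formula there is an integer $j\asymp\ell$ such that, for each $|t|\le T_0$, the function $e^{(it-\theta)y}$ is within $n^{-3}$ of a polynomial of degree at most $j$ on $[0,B]$. Let
$$y_0=\frac{\log\ell}{8\theta},\qquad K=\frac{4j}{\sqrt{By_0}}\asymp\frac{\ell^{3/2}}{\sqrt{\log\ell}}.$$
Then $Ky_0\asymp\sqrt{\ell\log\ell}$. Take a smooth nonzero $w\ge0$ supported in $[1,2]$, and put
$$g_0(y)=\alpha K^{-\beta}y_0^{-1/2}w(y/y_0),\qquad\xi_0(y)=g_0(y)\sin(Ky).$$
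Both functions have Sobolev norm at most $C\alpha$, and $\|\xi_0\|_2\asymp K^{-\beta}$. Since $e^{2\theta y_0}=\ell^{1/4}$, we also have $\|g_0\|_\theta\to0$. It remains to correct $\xi_0$ so that property 2 holds.

Let $b=B/2$ and $\varphi(y)=\arccos(1-2y/b)$. The functions $t_m=\cos(m\varphi)$ are the Chebyshev polynomials on $[0,b]$. We claim that, for every $A>0$, uniformly in $0\le m\le j$,
$$c_m:=\int e^{\theta y}\xi_0(y)t_m(y)\,dy=O(\ell^{-A}). \tag{4.18}$$
Substitute $y=y_0s$. Up to bounded factors, we obtain oscillatory integrals over $[1,2]$ with amplitude $e^{\theta y_0s}w(s)$ and phases
$$\pm Ky_0\Big(s\pm\frac{m\varphi(y_0s)}{Ky_0}\Big).$$
Since $\varphi'(y)=(y(b-y))^{-1/2}$, the second term in the bracket has derivative at most $1/2$ in absolute value, by the choice of $K$. Its higher derivatives are bounded uniformly in $m$ and $n$. The $q$th derivative of the amplitude is $O(\ell^{1/4}(\log\ell)^q)$. Integrating by parts $q$ times gives $c_m=O(\ell^{1/4}(\log\ell)^q(Ky_0)^{-q})$, which proves (4.18).

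The $t_m$ are orthogonal with respect to the arcsine law $\Pi$ on $[0,b]$. Put
$$\sigma(dy)=\Big(c_0+2\sum_{m=1}^jc_mt_m(y)\Big)\Pi(dy).$$
Then $\|\sigma\|=O(\ell^{-A})$ for every $A$. The measure $e^{\theta y}\xi_0-\sigma$ has bounded norm and annihilates all polynomials of degree at most $j$. By the choice of $j$, the transform of $\xi_0-e^{-\theta y}\sigma$ is $O(n^{-3})$ at $it$ for $|t|\le T_0$.

Finally, let $w_n(y)=\ell^2w_0(\ell^2y)$, where $w_0$ is a smooth probability density supported on $[0,1]$, and define
$$\xi=(\xi_0-e^{-\theta y}\sigma)*w_n,\qquad g=(g_0+e^{-\theta y}|\sigma|)*w_n.$$
These functions are supported in $[0,B]$, satisfy $|\xi|\le g$, and have property 2. The terms containing $\sigma$ have Sobolev norm smaller than any power of $1/\ell$, so property 1 holds for small $\alpha$. Also
$$\|\xi_0*w_n-\xi_0\|_2\le\ell^{-2}\|\xi_0'\|_2=o(K^{-\beta}),$$
which gives property 4. The norms $\|g\|_\theta$ and $\|\xi\|_\theta$ are bounded, and hence so is the $\|\cdot\|_\theta$ norm of the measure in property 3. Its total variation on $(d,\infty)$ is thus at most $Ce^{-\theta d}=Cn^{-3}$. This completes the proof. □
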